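# ON THE NUMBER OF WEIGHTED LEAST SQUARES PROBLEMS NEEDED BY RANDOMIZED METHODS FOR LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider methods whose only access to a matrix is through matrix-vector products and exact solutions of least squares problems with diagonal weights. Every such method, even a randomized one with unlimited computing power, needs $\Omega((n/\log n)^{1/4})$ of these operations to solve some well conditioned system of polynomially many linear inequalities in $n$ unknowns. The same holds for approximating a linear program or a Chebyshev problem within a constant factor. For the Chebyshev problem the best published upper bound is $n^{1/3}$, up to logarithmic factors, so a gap remains.

**Key words and phrases:** Linear inequalities, reweighted least squares, interior point methods, randomized algorithms, oracle complexity.

**Classification:** 90C05, 65F20, 68Q17

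## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $n$ and rows $a^i$. For $b\in\mathbb R^m$ and positive weights $d_i$, put $D=\operatorname{diag}(d)$ and

$$x(d,b)=\arg\min_x\sum_{i=1}^m d_i(\langle a^i,x\rangle-b_i)^2=(A^TDA)^{-1}A^TDb. \tag{1}$$

Iusem and De Pierro [13] studied the set $F(\lambda)$ of weighted least squares solutions for a family of convex sets; (1) is the case of hyperplanes. For half spaces they showed that, after any strict tightening of the right hand side, suitable weights bring the least squares solutions back among the original ones. That is an existence statement. We study an algorithmic counterpart: how many times must the weights and the right hand side in (1) be changed before a system of linear inequalities is solved?

The following upper bounds are known, where $\tilde O$ hides logarithmic factors.

i) Interior point methods solve a linear program to accuracy $\epsilon$ with $\tilde O(\sqrt m\log(1/\epsilon))$ systems in matrices $A^TDA$ [18]. A randomized method of Lee and Sidford [16] replaces $\sqrt m$ by $\sqrt n$.

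ii) The Chebyshev problem $\min\|Ax-b\|_\infty$ can be solved within a constant factor with $\tilde O(m^{1/3})$ systems [8,12]. A randomized method of Jambulapati, Liu and Sidford [14] needs only $\tilde O(n^{1/3})$.

Since randomization enters both improvements, one may ask whether it can make the number of systems polylogarithmic. We show that it cannot, unless the matrix is accessed in some other way.

Fix $r\ge1$; the basic case is $r=1$. In a *call*, a method chooses a positive semidefinite $Q\in\mathbb R^{n\times n}$ and weights $d\ge0$, with $Q\succ0$ or $d>0$. It also chooses $R\in\mathbb R^{n\times r}$ and $W\in\mathbb R^{m\times n^2}$. It receives, exactly,

$$Y=H^{-1}R,\qquad AY,\qquad A^TW,\qquad\text{where } H=Q+A^TDA. \tag{2}$$

Thus one call can multiply by $A$ or $A^T$, read $n^2$ rows, or solve a regularized system with $r$ right hand sides. Two calls give (1) and all its residuals. A *method* knows all the data except $A$. Its calls and its output are arbitrary Borel functions of these data, of a random seed and of the earlier answers. Only calls are counted.

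Our main result (Theorem 1 and Corollary 1) is the following. Let $n$ be large, $\tau\ge1$ and $r\tau^2\le n/\log^6n$. A method that succeeds with probability $1/2$ on all problems with at most $n^{152}$ rows needs

$$\Omega\left(\Big(\frac{n}{r\tau^2\log n}\Big)^{1/4}\right) \tag{3}$$

calls to approximate a linear program or a Chebyshev problem within a factor $\tau$. With $\tau=1$, (3) also applies to solving linear inequalities, even if the solution set lies in the unit ball and contains a ball of radius $1/(4\sqrt n)$.

Published lower bounds concern other settings. Those of [1,10] apply to methods that follow a central path. The bound in [7] is for an oracle that minimizes over small balls. The bounds in [6,9] allow randomization but only matrix-vector products, and concern linear systems, which (2) solves at once. Linear inequalities are treated in [15], for deterministic methods using products. I know of no earlier polynomial lower bound for randomized methods that can solve (1).

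Our example is a chain of constraints which must be discovered in order. This idea comes from Nemirovski and Yudin [17]; see [20] for randomized methods. Links carried by single rows would be exposed by a few random products, which estimate all the angles between rows. We therefore spread each link over a hidden set of rows, as in lower bounds for sparse principal components [3]. The main work is to control exact solutions of (1), which depend nonlinearly on all the rows. For this we combine Gaussian conditioning, as in [4], with a determinant factor like that of the Kac–Rice formula [2].

Section 2 contains two results on Gaussian matrices. Section 3 determines what the calls reveal about one hidden link. The lower bound is proved in section 4.

## 2. Some results on Gaussian matrices

Throughout, $n$ exceeds a sufficiently large absolute constant, and the constants in $O(\cdot)$ are absolute. Fix an integer $k$ and put

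$$\log n\le k\le\sqrt n,\quad s=kr\le n,\quad N=n^{150},\quad M=sN,\quad \eta=1/n,\quad \rho=\sqrt{1-\eta^2}. \tag{4}$$

We write $P_X$ for the orthogonal projection on a subspace $X$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms of matrices. The density of $N(0,\sigma^2I)$, on the space under consideration, is $\varphi_\sigma$, and $\varphi=\varphi_1$. For complex vectors $\langle\cdot,\cdot\rangle$ is bilinear and $\zeta^2=\langle\zeta,\zeta\rangle$.

If $f$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then [5, Ch. 5]

$$\mathbf E\,e^{f-\mathbf Ef}\le e^{\Lambda^2/2},\qquad \mathbf P(f>\mathbf Ef+y)\le e^{-y^2/(2\Lambda^2)}\quad(y>0). \tag{5}$$

Let $B$ be an $M\times n$ matrix whose rows $b^i$ are divided into $s$ groups of $N$ rows. We call $B$ *regular* if:

(R1) $\|B\|\le\sqrt M+2\sqrt n$, all rows have norm at most $2\sqrt n$, and $\max_i\langle b^i,x\rangle\ge\|x\|$ for all $x$;

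(R2) $\sum_{i\in I}b^i(b^i)^T\succeq n^{88}I_n$ for every set $I$ of $n^{131}$ indices;

(R3) for each group and all $\alpha,\beta\in\mathbb R^n$ with $\|\alpha\|\le5$, $\|\beta\|\le n^2$,

$$\Big|\frac1N\sum_{i\in\text{group}}\min\{e^{\langle\alpha,b^i\rangle},n^5\}\,e^{\mathrm i\langle\beta,b^i\rangle}-e^{(\alpha+\mathrm i\beta)^2/2}\Big|\le\tfrac12n^{-4}.$$

**Lemma 1.** A standard Gaussian $B$ is regular with probability at least $1-e^{-n/3}$.

**Proof:** We have $\mathbf E\|B\|\le\sqrt M+\sqrt n$ [19, Sec. 7.3]. By (5), the norm bounds in (R1) fail with probability at most $(M+1)e^{-n/2}$. For the other properties we use nets of $e^{O(n\log n)}$ points, and pass from a net to all points by the bound on the row norms.

Take a net of mesh $n^{-22}$ in the unit sphere, and a point $x$ of it. Except with probability $0.98^M$, some row has $\langle b^i,x\rangle\ge2$. This gives the rest of (R1).

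The expected number of rows with $|\langle b^i,x\rangle|\le2n^{-21}$ is at most $2n^{130}$. By Chernoff's inequality this number exceeds $n^{131}/2$ with probability at most $\exp(-n^{130})$. Outside these events, every unit vector $x$ has at most $n^{131}/2$ rows with $|\langle b^i,x\rangle|\le n^{-21}$. This gives (R2).

The summands in (R3) are bounded by $n^5$. Their mean differs from $e^{(\alpha+\mathrm i\beta)^2/2}$ by at most $n^{-5}\mathbf Ee^{2\langle\alpha,b^i\rangle}=O(n^{-5})$. By Hoeffding's inequality, their average is within $2n^{-5}$ of the mean, except with probability $4\exp(-n^{130}/2)$. The difference in (R3) is $O(n^{11/2})$-Lipschitz in $(\alpha,\beta)$, so a net of mesh $n^{-11}$ completes the proof. ■

Choose one index $i_l$ uniformly in each group, independently, and put $p=s^{-1/2}\sum_{l=1}^se_{i_l}$. For a fixed regular $B$, the projections of $B^Tp$ on subspaces of dimension at most $s$ behave like Gaussian vectors in the following sense.

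**Lemma 2.** Let $B$ be regular, $\dim X\le s$, $w\in X$ and $\|w\|\le5\sqrt s$. Let $J$ be any set of at most $n^{140}$ indices. Then

$$\mathbf E_p\big[\mathbf 1\{i_1,\dots,i_s\notin J\}\,\varphi_\eta(w-\rho P_XB^Tp)\big]\ge(1-O(n^{-2}))\,\varphi(w). \tag{6}$$

**Proof:** Let $\nu=\dim X$. For $\theta\in X$ put $\zeta=w+\mathrm i\theta$ and $\alpha+\mathrm i\beta=\rho\zeta/\sqrt s$. For $v\in X$ we have the Gaussian integral

$$\varphi_\eta(w-\rho v)=(2\pi)^{-\nu}\int_Xe^{\langle\zeta,\rho v-w\rangle+\eta^2\zeta^2/2}\,d\theta .$$

The left side of (6) can only decrease if we insert the factor $\prod_l\min\{1,n^5e^{-\langle\alpha,b^{i_l}\rangle}\}$. By independence, it is therefore at least

$$(2\pi)^{-\nu}\int_X\prod_{l=1}^s\psi_l(\theta)\;e^{-\langle\zeta,w\rangle+\eta^2\zeta^2/2}\,d\theta, \tag{7}$$

where $\psi_l$ is the average in (R3) for the $l$-th group, with the terms indexed by $J$ replaced by zero.

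Write $\psi_l=e^{(\alpha+\mathrm i\beta)^2/2}+E_l$. Then

$$|E_l|\le n^{-4}e^{\eta^2\|\beta\|^2/4}.$$

For $\|\beta\|\le n^2$ this follows from (R3), since removing $J$ costs at most $n^{-5}$. For $\|\beta\|>n^2$ it follows from $|E_l|\le2n^5$.

Expand the product in (7). The term without any $E_l$ contributes exactly $\varphi(w)$. In a term with $q\ge1$ factors $E_l$, the integrand has modulus at most

$$n^{-4q}\,e^{-\|w\|^2/2}\,e^{-\omega_q\|\theta\|^2/2},\qquad \omega_q=(1-q/s)\rho^2+\eta^2/2\le1 .$$

Such a term contributes at most $n^{-4q}\omega_q^{-s/2}\varphi(w)$ in modulus. The inequality between the arithmetic and geometric means gives

$$\omega_q\ge(1-\eta^2/2)^{1-q/s}(\eta^2/2)^{q/s},$$

so $\omega_q^{-s/2}\le2(2n)^q$. The total relative error is at most $2\big((1+2n^{-3})^s-1\big)=O(n^{-2})$. ■

We can now define a hidden link. Given $h\in\mathbb R^n$, we say that $B$ *hides* $h$ if

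$$B=(I-pp^T)G+p(\rho h+\eta g)^T, \tag{8}$$

where $p$, $G$, $g$ are independent and $G$, $g$ are standard Gaussian. Then $B^Tp=\rho h+\eta g$. The density of (8) with respect to the standard Gaussian law is

$$L(B)=\mathbf E_p\,\frac{\varphi_\eta(B^Tp-\rho h)}{\varphi(B^Tp)}. \tag{9}$$

If $h$ is itself an independent standard Gaussian vector, the matrix (8) is standard Gaussian.

## 3. Some results on the information given by the calls

We work for now with *perturbed calls*. In the $t$-th one, the solution in (2) is replaced by

$$Y_t=H_t^{-1}(R_t+\sigma\Xi_t), \tag{10}$$

where $\sigma>0$ and the $\Xi_t$ are independent standard Gaussian matrices. The products $AY_t$ and $A^TW_t$ remain exact. No estimate will depend on $\sigma$, and the perturbation will be removed in section 4. Let $X_t$ be the span of the columns of $Y_1,\dots,Y_t$, with $X_0=\{0\}$.

Fix a deterministic method, its known data, an index $j\le k$, and all the rows of $A$ except for a block $B$ of $M$ rows. We write $\mathbf P$ for probabilities when $B$ is standard Gaussian, and $\mathbf P^h$ when $B$ hides $h$. Put $X=X_{j-1}$ and $P=P_{X^\perp}$.

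In this section $D_t$ and $W_t$ denote the parts of the $t$-th call that belong to $B$. Let $I_t$ index the $n^{131}$ largest weights in $D_t$, ties being broken by index, and let $\delta_t$ be the least of these weights. Then

$$H_t=K_t+\delta_tB^T\Omega_tB,$$

where $\Omega_t$ is diagonal, has entries in $[0,1]$ and vanishes on $I_t$. The matrix $K_t$ collects the contributions of $Q_t$, the fixed rows and the rows in $I_t$. If $B$ is regular, (R2) gives

$$K_t\succeq\delta_tn^{88}I_n\qquad(t\le j). \tag{11}$$

Let $\pi$ be the metric projection on the ball $\|B\|_F\le2n^{76}$, which contains all regular matrices. Let $\Gamma$ be an independent symmetric $n\times n$ matrix with density proportional to $\exp(-n^{-80}\|\Gamma\|_F)$. Since $n^{-80}\|\Gamma\|_F$ has a gamma law of shape $n(n+1)/2$,

$$\|\Gamma\|_F\le n^{83}\quad\text{except with probability }e^{-n}. \tag{12}$$

The *record* $\mathcal R$ consists of the following items, in this order:

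a) for $t=1,\dots,j-1$ in turn: the rows of $B$ in $I_t$, and the matrices $Y_t$, $BY_t$, $B^TD_tBY_t$, $B^TW_t$;

b) the rows of $B$ in $I_j$, the matrices $B^TD_jBY_t$ for $t<j$, the matrix $\Xi_j$, and $\Theta=\pi(B)^T\Omega_j\pi(B)+\Gamma$.

The record contains everything the method sees in its first $j-1$ calls. Apart from $Y_t$, $\Xi_j$ and $\Theta$, its items specify $Bx$ for $x\in X$ and $B^Tz$ for $z$ in a subspace $Z$, where

$$\dim Z\le k(n^{131}+n^2+n)+n\le n^{132}.$$

The matrices with these same products form an affine space $\mathcal A$, with direction $\{E:E=P_{Z^\perp}EP\}$. Let $\gamma$ be the standard Gaussian measure on $\mathcal A$, centered at its point of least Frobenius norm.

**Lemma 3.** Under $\mathbf P$, for almost every record satisfying (11), the conditional law of $B$ is proportional to $e^{\Phi}d\gamma$, where $\Phi$ is $n^{-3}$-Lipschitz on $\mathcal A$ in the Frobenius norm.

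**Proof:** Each item of the record is of one of two kinds. Either it is the value of a linear function of $B$, chosen according to the earlier items, or it has a conditional density given $B$ and the earlier items.

Suppose that the law of $B$ given the earlier items is proportional to a function $f$ times the Gaussian measure of an affine space. By Fubini's theorem, an item of the first kind cuts down the affine space and leaves $f$ unchanged. By Bayes' formula, an item of the second kind multiplies $f$ by its density. So the final law is proportional to $\gamma$ times the product of these densities.

By (10), the density of $Y_t$ is $(\det H_t)^r\varphi_\sigma(H_tY_t-R_t)$. Its second factor is constant on $\mathcal A$, because $B^TD_tBY_t$ is recorded. The density of $\Xi_j$ does not involve $B$. Hence we may take

$$\Phi(B)=r\sum_{t<j}\log\det(K_t+\delta_tB^T\Omega_tB)-n^{-80}\|\Theta-\pi(B)^T\Omega_j\pi(B)\|_F .$$

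The last term is $4n^{-4}$-Lipschitz. Each $K_t$ is constant on $\mathcal A$, so a summand with $\delta_t=0$ is constant. For $\delta_t>0$, the gradient of the summand with $K_t$ held fixed is

$$2\,(\delta_t\Omega_t)^{1/2}\cdot\big[(\delta_t\Omega_t)^{1/2}BH_t^{-1/2}\big]\cdot H_t^{-1/2}.$$

The bracket has Frobenius norm at most $\sqrt n$, since $\delta_tB^T\Omega_tB\preceq H_t$. By (11), the gradient has norm at most $2\sqrt n\,n^{-44}$. As $rk\le n$, the lemma follows. ■

We show next that a hidden vector has almost no effect on the record while its projection on $X$ is small.

**Proposition 1.** Let $\|h\|\le3\sqrt n$. Let $\mathcal E$ be an event determined by $\mathcal R$, on which $\|P_Xh\|\le5\sqrt s$. Then $\mathbf P^h(\mathcal E)\ge\mathbf P(\mathcal E)-O(n^{-2})$.

**Proof:** By (9), $\mathbf P^h(\mathcal E)=\mathbf E\big[\mathbf 1_{\mathcal E}\,\mathbf E(L\mid\mathcal R)\big]$. It suffices to prove that

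$$\mathbf E(L\mid\mathcal R)\ge1-O(n^{-2}) \tag{13}$$

on $\mathcal E$, outside an event of $\mathbf P$-probability $O(n^{-2})$.

i) Let $J$ be the set of indices $i$ with $\|P_Ze_i\|>n^{-3}$ or $\|PB^TP_Ze_i\|>n^{-3}$. It is determined by the record. We first show that it is small.

Under $\gamma$, the variable $\|P_{Z^\perp}BP\|_F^2$ is chi-square with $\nu=(M-\dim Z)(n-\dim X)\le n^{152}$ degrees of freedom. By Chebyshev's inequality,

$$\|P_{Z^\perp}BP\|_F^2\ge\nu-n^{78} \tag{14}$$

fails with $\gamma$-probability at most $2n^{-4}$. By (5) and Jensen's inequality, the normalized density in Lemma 3 has norm at most $\exp(n^{-6})$ in $L^2(\gamma)$. By the Cauchy–Schwarz inequality, (14) therefore fails with conditional probability at most $2n^{-2}$ whenever (11) holds.

In view of Lemma 1, we may restrict ourselves to records produced by a regular $B$ satisfying (14). For these,

$$\|P_ZBP\|_F^2\le(n-\dim X)(\sqrt M+2\sqrt n)^2-\nu+n^{78}\le n\dim Z+2n^{78}\le2n^{133}.$$

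Hence $|J|\le n^6(\dim Z+2n^{133})\le n^{140}$.

ii) Fix a vector $p$ whose support avoids $J$. We bound from below the conditional density of $PB^Tp$. Write $p=P_Zp+\kappa\hat p$, with $\kappa\ge0$ and $\hat p$ a unit vector orthogonal to $Z$. Then

$$PB^Tp=v_0+\kappa v,\qquad v_0=PB^TP_Zp,\qquad v=PB^T\hat p .$$

The vector $v_0$ is determined by the record. The definition of $J$ gives $\|v_0\|\le n^{-5/2}$ and $1-n^{-5}\le\kappa^2\le1$.

Under $\gamma$, the vector $v$ is standard Gaussian on $X^\perp$ and independent of $B^\circ=B-\hat pv^T\in\mathcal A$. Moreover, $|\Phi(B^\circ+\hat pv^T)-\Phi(B^\circ)|\le n^{-3}\|v\|$. Given $\mathcal R$ and $B^\circ$, the density of $v$ is thus at least

$$\frac{\varphi(v)\,e^{-n^{-3}\|v\|}}{\int\varphi(v')\,e^{n^{-3}\|v'\|}\,dv'}\ge(1-O(n^{-2}))\varphi(v)\qquad(\|v\|\le5\sqrt n).$$

For $\|y\|\le4\sqrt n$ we have $\|(y-v_0)/\kappa\|^2\le\|y\|^2+O(n^{-2})$. So the conditional density of $PB^Tp$ at such a point $y$ is at least $(1-O(n^{-2}))\varphi(y)$. It follows that

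$$\mathbf E\Big(\frac{\varphi_\eta(PB^Tp-\rho Ph)}{\varphi(PB^Tp)}\,\Big|\,\mathcal R\Big)\ge(1-O(n^{-2}))\int_{\|y\|\le4\sqrt n}\varphi_\eta(y-\rho Ph)\,dy\ge1-O(n^{-2}). \tag{15}$$

iii) The quotient in (9) is the product of the quotient in (15) and the corresponding quotient on $X$. The latter is determined by the record. Since $\rho^2+\eta^2=1$, it equals

$$\frac{\varphi_\eta(P_Xh-\rho P_XB^Tp)}{\varphi(P_Xh)}.$$

Discard the vectors $p$ that meet $J$, apply (15) to the others, and average over $p$. Lemma 2, with $w=P_Xh$, gives (13). ■

The record also predicts the next solution. The prediction must be accurate for the whole space $X_j$, since a method can subtract old answers and magnify what is left.

**Proposition 2.** The record determines a subspace $\hat X\supset X$, with $\dim\hat X\le s$, such that

$$\|P_{X_j}v\|\le\|P_{\hat X}v\|+4n^{-5}\|v\|\qquad(v\in\mathbb R^n)$$

whenever $B$ is regular and $\|\Gamma\|_F\le n^{83}$.

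**Proof:** The record determines $H_jP_X$, and hence $H_j-PH_jP$. So it determines

$$\hat H=H_j-PH_jP+P(K_j+\delta_j\Theta)P,\qquad \hat Y=\hat H^{+}(R_j+\sigma\Xi_j),$$

where $+$ denotes the pseudoinverse. Let $\hat X$ be spanned by $X$ and the columns of $\hat Y$.

Under the stated conditions $\hat H=H_j+\delta_jP\Gamma P$. By (11), the matrix $T=\delta_jH_j^{-1}P\Gamma P$ has norm at most $n^{-5}$. Thus $\hat H$ is invertible and $Y_j=(I+T)\hat Y$. Since $T$ vanishes on $X$, we get $X_j=(I+T)\hat X$.

Every unit vector $x\in X_j$ is therefore within $2n^{-5}$ of some $\hat x\in\hat X$. Hence $\langle v,x\rangle\le(1+2n^{-5})\|P_{\hat X}v\|+2n^{-5}\|v\|$. ■

## 4. The lower bound

Take independent standard Gaussian vectors $u_0,\dots,u_k\in\mathbb R^n$, and put

$$u=u_0,\qquad h_j=(u_{j-1}-u_j)/\sqrt2\quad(1\le j\le k).$$

Let $A$ consist of $k$ blocks $A_1,\dots,A_k$, independent given these vectors, where $A_j$ hides $h_j$. Write $p_j$, $g_j$ for the vectors of (8) in the $j$-th block. The matrix has $m=kM<n^{152}$ rows. The method is given $u$. Put $\mu(x)=\max_i\langle a^i,x\rangle$.

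**Lemma 4.** With probability at least $1-1/n$:

i) $u$ and all rows of $A$ have norm at most $2\sqrt n$, and $\mu(x)\ge\|x\|$ for all $x$;

ii) some $x^*$ satisfies $\|Ax^*\|_\infty\le1$ and $\langle u,x^*\rangle\ge\frac1{108}\sqrt{n/(k\log n)}$.

**Proof:** Each block is standard Gaussian, so i) follows from Lemma 1 and (5).

Let $\bar u=u_0+\dots+u_k$. It is uncorrelated with all the $h_j$, and therefore independent of $A$. Thus $\|A\bar u\|_\infty\le18\sqrt{\log n}\,\|\bar u\|$, except with probability $2mn^{-162}$.

Given $u_0$, the variable $\langle u_0,\bar u\rangle$ is normal with mean $\|u_0\|^2$ and variance $k\|u_0\|^2$. As $k\le\sqrt n$, we have $\langle u_0,\bar u\rangle\ge n/2$ and $\|\bar u\|\le3\sqrt{kn}$, except with probability $O(n^{-2})$. Take $x^*=\bar u/\|A\bar u\|_\infty$. ■

**Lemma 5.** For every deterministic method with $k$ perturbed calls, $\|P_{X_k}u_k\|\le4\sqrt s$ with probability $1-O(kn^{-2})$.

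**Proof:** For $0\le j\le k$, let $\mathbf P_j$ be the law obtained by replacing $A_{j+1},\dots,A_k$ with independent standard Gaussian blocks. Thus $\mathbf P_k$ is the true law. Let $\mathcal G_j$ be the event $\|P_{X_j}u_j\|\le4\sqrt s$. Since $\mathbf P_0(\mathcal G_0)=1$, it suffices to prove

$$\mathbf P_j(\mathcal G_j)\ge\mathbf P_{j-1}(\mathcal G_{j-1})-O(n^{-2}). \tag{16}$$

Apply section 3 with $B=A_j$, and define

$$\mathcal E=\mathcal G_{j-1}\cap\{\|P_{\hat X}u_j\|\le3\sqrt s\}\cap\{\|u_{j-1}\|,\|u_j\|\le2\sqrt n\}.$$

The space $\hat X$ is a function of $A$, $u_0$, $\Gamma$ and the $\Xi_t$. Under $\mathbf P_{j-1}$ it is therefore independent of $u_j$. From (5) and $s\ge\log n$ we get

$$\mathbf P_{j-1}(\mathcal E)\ge\mathbf P_{j-1}(\mathcal G_{j-1})-O(n^{-2}).$$

Now condition on $u_0,\dots,u_k$ and on the blocks other than $A_j$. These have the same joint law under $\mathbf P_{j-1}$ and $\mathbf P_j$. The block $A_j$ is then standard Gaussian under the first law and hides $h_j$ under the second. The event $\mathcal E$ is determined by the record. On it, $\|h_j\|\le3\sqrt n$ and $\|P_Xh_j\|\le7\sqrt{s/2}\le5\sqrt s$. Proposition 1 gives

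$$\mathbf P_j(\mathcal E)\ge\mathbf P_{j-1}(\mathcal E)-O(n^{-2}).$$

Without the conditioning, $A_j$ is standard Gaussian under $\mathbf P_j$. By Lemma 1 and (12), the conditions of Proposition 2 fail with exponentially small probability. When they hold, $\mathcal E$ implies $\mathcal G_j$. This proves (16). ■

We can now return to exact calls.

**Theorem 1.** Assume (4), and let $(A,u)$ be as above. For every randomized method with at most $k-1$ exact calls, the output $x$ satisfies

$$\langle u,x\rangle\le3k\sqrt s\;\mu(x) \tag{17}$$

with probability at least $1-1/n$.

**Proof:** By conditioning on the seed, we may assume that the method is deterministic. Pad it to $k-1$ calls, and add a $k$-th call with $Q=I$, $d=0$ and the output as the first column of $R$. From now on $x$ means the first column of $Y_k$, so $x\in X_k$.

Consider first any method with $k$ perturbed calls. By (8),

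$$u=u_k+\frac{\sqrt2}{\rho}\sum_{j=1}^k\big(A_j^Tp_j-\eta g_j\big).$$

Each $p_j$ is nonnegative with sum $\sqrt s$, so $\langle p_j,A_jx\rangle\le\sqrt s\,\mu(x)$. By Lemmas 1 and 5 and by (5), with probability at least $1-1/n$ we have $\|x\|\le\mu(x)$, $\langle u_k,x\rangle\le4\sqrt s\,\|x\|$, and $\|g_j\|\le2\sqrt n$ for all $j$. Then $\langle u,x\rangle\le(4+2k)\sqrt s\,\mu(x)$, which gives (17). This holds for every $\sigma>0$.

Now take a method with exact calls, and let $\varepsilon>0$. Its $t$-th call is a Borel function of $u$ and of the earlier answers. By Lusin's theorem, this function is continuous on a compact set which contains its argument with probability at least $1-\varepsilon/k$.

By Dugundji's theorem [11], a continuous map on a closed subset of a Euclidean space has a continuous extension with values in the convex hull of its range. The admissible calls $(Q,d,R,W)$ form a convex set. We thus obtain a method with continuous rules whose exact run agrees with the original one with probability at least $1-\varepsilon$.

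Run this continuous method with perturbed calls, and let $\sigma\to0$ with $A$, $u$ and the $\Xi_t$ fixed. By induction on $t$, the answers converge to the exact ones. Failure of (17) is an open condition on $x$. By Fatou's lemma it has probability at most $1/n$ in the exact run of the continuous method, hence at most $1/n+\varepsilon$ for the original one. Let $\varepsilon\to0$. ■

**Corollary 1.** Let $n$ be sufficiently large, $\tau\ge1$, $r\tau^2\le n/\log^6n$, and

$$k=\Big\lfloor\frac1{42}\Big(\frac{n}{r\tau^2\log n}\Big)^{1/4}\Big\rfloor .$$

Suppose that a randomized method performs one of the following tasks, with probability at least $1/2$, on every instance of full column rank with at most $n^{152}$ rows.

a) Solve a system of linear inequalities in $n$ unknowns whose solution set lies in the unit ball and contains a ball of radius $1/(4\sqrt n)$.

b) For a program $\max\{\langle u,x\rangle:Ax\le\mathbf 1\}$ in $n$ unknowns with bounded feasible set, find a feasible point whose value is at least $1/\tau$ times the optimum.

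c) For a Chebyshev problem in $n-1$ unknowns, find $y$ such that $\|A'y-b\|_\infty$ is at most $\tau$ times the minimum.

Then its worst case number of calls is at least $k$ for a) and b), and at least $(k-1)/2$ for c).

**Proof:** This $k$ satisfies (4). With probability at least $1-1/n$ the conclusions of Lemma 4 hold, and then $\langle u,x^*\rangle\ge16\tau k\sqrt s$. We show that a correct answer then yields a point violating (17), so that Theorem 1 applies.

a) Take the system $Ax\le\mathbf 1$, $\langle u,x\rangle\ge4k\sqrt s$. By Lemma 4, its solution set lies in the unit ball and contains the ball of radius $1/(4\sqrt n)$ about $x^*/2$. Every solution violates (17). A call for the enlarged matrix is one call for $A$, because the known row can be included in $Q$.

b) A correct answer has $\mu(x)\le1$ and $\langle u,x\rangle\ge16k\sqrt s$.

c) Let the columns of $U$ be an orthonormal basis of $u^\perp$. Put $A'=AU$ and $b=-Au/\|u\|^2$; one call gives $b$. For a correct $y$, the point $x=Uy+u/\|u\|^2$ has $\langle u,x\rangle=1$ and $\|Ax\|_\infty\le1/(16k\sqrt s)$.

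A call for $A'$ with regularizer $Q'$ costs two calls for $A$ with $Q=UQ'U^T+uu^T$, since

$$U(U^THU)^{-1}U^T=H^{-1}-\frac{H^{-1}uu^TH^{-1}}{\langle u,H^{-1}u\rangle}.\qquad ■$$

For a feasible system, the set $F(\lambda)$ of [13] is the solution set, whatever the weights. So part a) says that a weighted least squares solution of inequalities cannot in general be obtained from polylogarithmically many weighted least squares solutions of equations. In geometric terms, a good feasible point must have a large component along each of $u_0,\dots,u_k$, and a call uncovers at most one more of these directions.

For $r=1$ and a fixed $\tau>1$, part c) and [14] place the randomized complexity of the Chebyshev problem with at most $n^{152}$ rows between $n^{1/4}$ and $n^{1/3}$, up to logarithmic factors. I have not determined the true exponent. The number $152$ has not been optimized, but the proof needs many more rows than unknowns and does not give (3) when $m=O(n)$. The results concern calls, and not the running time of algorithms that read the whole matrix.
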